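# Beyond Matching the Modes: The Exact Stiffness of Flows between Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of Gaussians (MoG) is an attractive latent distribution for flow matching, since the flow no longer has to create modes. We ask how much it simplifies the best possible velocity field. We define the *stiffness* of a latent–data pair as the least time-integrated Lipschitz constant of a field that carries one to the other, and study it for well-separated modes. For any two MoGs, we prove a lower bound from the persistence barcodes of their log-densities. For a generic data MoG and any nearby latent with the same weights, we construct fields that attain this bound to leading order. The result is an exact formula: a saddle at which $k+1$ modes meet costs its height mismatch divided by $k$, and the stiffness is the largest such cost. We also determine the leading-order stiffness between a Gaussian, a chain of modes and a ring of modes. For the eight-Gaussians benchmark at high accuracy, it is set by the central hole rather than by the gaps between modes. A latent with the correct number of modes, weights, covariances and spacing can be worse than a single Gaussian by an arbitrarily large factor.

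**Keywords:** Flow Matching · Gaussian Mixtures · Persistent Homology

## 1 Introduction

Flow matching (FM) [12] produces a sample by integrating a velocity field from a random latent point. The Lipschitz constant of the field controls how errors grow along the way, so it is central to sampling guarantees [14,16]. When a Gaussian latent must be split into separated modes, the generating map necessarily has a large Lipschitz constant [13,15].

A natural remedy is to give the latent its own modes. Hagemann and Neumayer [10] proposed MoG latents to keep invertible networks stable. Parsimonious Flow Matching (PFM), due to Ding et al. [5], fits an MoG to the data, raises the small eigenvalues of its covariances, and uses the result as the latent. Its motivation is that a latent resembling the data should admit a simple velocity field. Since the resemblance is never exact, two questions arise:

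(Q1) Which features of the data must an MoG latent reproduce for a simple velocity field to exist?

(Q2) What is the exact price of getting these features wrong?

The theory in [5] concerns gradient descent for affine fields, which see only two moments. The separation bounds in [10,13,15] explain why a unimodal latent fails, but do not price the mismatch between two multimodal distributions. Topological obstructions beyond connectivity are known in qualitative form [4]. We are not aware of an earlier answer to either question; §A discusses the closest work.

**Contributions.** We address both questions for well-separated modes.

- *Lower bound* (§3.1): The latent must reproduce the barcode of the data in every homological degree. A feature of degree $j$ and length $\ell$ that the other distribution lacks costs at least $\ell/(2j+1)$ (Theorem 1).
- *Exact formula* (§3.2): Near generic data, the stiffness is a weighted maximum of mismatches between saddle heights. The covariances and the dimension are arbitrary (Theorem 2).
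- *Comparison of latents* (§3.3): We compute the stiffness between a Gaussian, a chain and a ring. These show that matching the modes can hurt (Theorem 3).

## 2 Preliminary

This section defines the quantity we study and the geometric objects that govern it.

### 2.1 Stiffness of a Latent–Data Pair

Let $d\ge2$. The latent $q_0$ and the data $q_1$ are MoGs of the form

$$q=\sum_{c=1}^C\pi_c\,\mathcal N(\mu^c,\epsilon\Sigma^c),\qquad \pi_c>0,\quad \Sigma^c\succ0. \tag{1}$$

We fix the parameters and let $\epsilon\to0$. Rescaling space does not change Lipschitz constants, so this is the same as fixing the covariances and moving the means apart.

Write $\phi_1$ for the time-one map of $\dot x=v_t(x)$. For an accuracy exponent $H>0$, the *stiffness* is

$$\mathcal S_H(q_0,q_1)=\inf\Big\{\int_0^1\operatorname{Lip}(v_t)\,dt\ :\ \mathrm{TV}\big((\phi_1)_\#q_0,q_1\big)\le e^{-H/\epsilon}\Big\}. \tag{2}$$

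The infimum is over all fields, so it covers every coupling, schedule and architecture. It is symmetric in $q_0$ and $q_1$. By Grönwall's inequality, $\phi_1$ and $\phi_1^{-1}$ have Lipschitz constants at most $\exp\int_0^1\operatorname{Lip}(v_t)\,dt$.

### 2.2 Energy Landscape of an MoG

Define the energies

$$f_c(x)=\tfrac12(x-\mu^c)^\top(\Sigma^c)^{-1}(x-\mu^c),\qquad f=\min_c f_c .$$

The density of $q$ is within constant factors of $\epsilon^{-d/2}e^{-f/\epsilon}$. For a nonempty set $S$ of modes, let

$$h_S=\min_x\max_{c\in S}f_c(x), \tag{3}$$

and let $x_S$ be the unique minimizer. For identity covariances, $h_S=R^2/2$, where $R$ is the radius of the smallest ball containing the means in $S$.

Mode $c$ is *active* at $x$ if $f_c(x)=f(x)$. A point $x$ with active set $S$ is *critical* if $\sum_{c\in S}\alpha_c\nabla f_c(x)=0$ for some probability vector $\alpha$ of *multipliers*. Then $x=x_S$ and $f(x)=h_S$, and we call $S$ a *critical set* of *index* $|S|-1$. The critical point is *nondegenerate* if these gradients are affinely independent and all $\alpha_c>0$. An MoG is nondegenerate if all its critical points are.

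The *barcode* of $q$ is that of the sets $\{f\le a\}$ in reduced homology modulo 2. It is a finite list of intervals $[s,e)$ in each degree $j$. Degree 0 records gaps between modes, degree 1 records loops, and so on. Let $\beta_j(a,b)$ be the rank of $\tilde H_j(\{f\le a\})\to\tilde H_j(\{f\le b\})$. It counts the degree-$j$ bars containing $[a,b]$.

**Lemma 1.**
*(a) For fixed covariances, almost every choice of means gives a nondegenerate MoG.*
*(b) Every MoG near a nondegenerate one is nondegenerate and has the same critical sets. For these sets, $x_S$ and $h_S$ depend smoothly on the parameters.*
*(c) For a nondegenerate MoG and $k\ge1$, the critical values of index $k$ are, with multiplicity, the left endpoints of the degree-$k$ bars together with the right endpoints of the degree-$(k-1)$ bars.*

**Notations.** Superscripts $0$ and $1$, as in $f^0$, $h_S^1$ and $\beta^0_j$, refer to the latent and the data. The letter $K$ denotes constants independent of $\epsilon$.

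## 3 Theoretical Analysis of Stiffness

We first give a lower bound for all pairs of MoGs (§3.1). We then show that it is attained for nearby pairs (§3.2) and for three distant pairs (§3.3).

### 3.1 A Lower Bound for Arbitrary MoGs

**Theorem 1 (Barcode Bound).** *Let $q_0,q_1$ be any two MoGs and let $\lambda\ge0$. Suppose that, along a sequence $\epsilon\to0$, there are homeomorphisms $T$ of $\mathbb R^d$ with*

$$\operatorname{Lip}(T),\ \operatorname{Lip}(T^{-1})\le e^{\lambda/\epsilon},\qquad \mathrm{TV}(T_\#q_0,q_1)\le e^{-H/\epsilon}.$$

*Then for $0\le j<d$ and $b\le H$,*

$$\beta^0_j(a,b)\le\beta^1_j(a',b')\quad\text{whenever}\quad a+j\lambda<a'\le b'<b-(j+1)\lambda. \tag{4}$$

*The same holds with $0$ and $1$ exchanged.*

The proof is in §B.3. The hypothesis holds for every $\lambda>\liminf\epsilon\,\mathcal S_H$. Let $\ell^i_j$ be the length of the longest degree-$j$ bar of $q_i$, or zero if there is none. When $H$ is at least every endpoint, (4) gives

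$$\liminf_{\epsilon\to0}\epsilon\,\mathcal S_H(q_0,q_1)\ \ge\ \max_j\frac{|\ell_j^0-\ell_j^1|}{2j+1}. \tag{5}$$

The two coefficients in (4) have a geometric meaning. A degree-$j$ feature is born from a $j$-dimensional cycle and dies when a $(j+1)$-dimensional surface fills it. An $L$-Lipschitz map can dilute the mass on these objects by factors of at most $L^j$ and $L^{j+1}$.

*Remark 1.* Consider a sampler with $n$ Euler steps in which each step size times $\operatorname{Lip}(v_t)$ is at most $1/2$. The sampler and its inverse are $2^n$-Lipschitz. So every lower bound $\Lambda$ in this paper forces $n\ge(\Lambda-o(1))/(\epsilon\log2)$ function evaluations for such samplers.

### 3.2 An MoG Latent Close to the Data

We now turn to a latent that approximates the data mode by mode, as PFM intends.

**Theorem 2 (Exact Stiffness).** *Let $q_1$ be nondegenerate, and let $H>0$ differ from its critical values. For every $q_0$ with the same weights and with means and covariances in a neighborhood of those of $q_1$,*

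$$\lim_{\epsilon\to0}\epsilon\,\mathcal S_H(q_0,q_1)=\max\Big\{\frac{|h_S^0-h_S^1|}{|S|-1}\ :\ S\text{ critical},\ |S|\ge2,\ h^1_S<H\Big\}. \tag{6}$$

*The neighborhood does not depend on $\epsilon$, and an empty maximum is zero.*

The proof is in §B.4. It also shows that (6) is the exact exponent of the best bi-Lipschitz constant, whether or not the map comes from a flow. We draw two consequences.

**Only the critical heights matter.** The means may be off by order $\epsilon^{-1/2}$ standard deviations, so that $q_0$ and $q_1$ are almost mutually singular. This costs nothing at leading order if the critical heights agree. Conversely, raising eigenvalues at fixed means, as in [5], can only lower the heights, and (6) is the price of a mild regularization of this kind. Each $h_S$ is the value of the convex program (3), so the price can be computed before training.

**Pairs of modes are not enough.** Let the data means be a generic small perturbation of a regular pentagon in the plane, with identity covariances. The critical sets of positive index are the five sides and one acute triangle, which has two diagonals as edges. Obtain the latent by slightly changing one of these diagonals while keeping the other diagonal and all five sides fixed. Every pair term in (6) vanishes. For large $H$ the limit is nevertheless $|R_0^2-R_1^2|/4>0$, where $R_0,R_1$ are the circumradii of the triangle in the latent and in the data.

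### 3.3 Gaussian, Chain and Ring Latents

Fix $C\ge3$ and $\Delta>0$. The *chain* has $C$ collinear means with spacing $\Delta$. The *ring* has its means at the vertices of a regular $C$-gon of side $\Delta$. Both have equal weights and $\Sigma^c=I$. Let SG denote $\mathcal N(0,\epsilon I)$. Using $\mathcal N(0,I)$ instead changes the stiffness by only $O(\log(1/\epsilon))$. Put

$$\ell_{\rm gap}=\frac{\Delta^2}{8},\qquad \ell_{\rm hole}=\frac{\Delta^2}{8}\cot^2\frac\pi C .$$

**Theorem 3.** *For $H\ge\ell_{\rm gap}+\ell_{\rm hole}$, as $\epsilon\to0$,*

$$\begin{aligned}
\epsilon\,\mathcal S_H(\mathrm{SG},\mathrm{chain})&\to\ell_{\rm gap},\\
\epsilon\,\mathcal S_H(\mathrm{ring},\mathrm{chain})&\to\ell_{\rm hole}/3,\\
\epsilon\,\mathcal S_H(\mathrm{SG},\mathrm{ring})&\to\max\{\ell_{\rm gap},\ \ell_{\rm hole}/3\}.
\end{aligned} \tag{7}$$

The proof is in §B.5. In particular, the factor $1/3$ in (5) is sharp. The hole dominates exactly when $C\ge7$, and for eight Gaussians it costs about $1.94$ times as much as the gaps.

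As a latent for the chain, the ring has the correct number of modes, weights, covariances and degree-0 barcode. Yet its stiffness is $\frac13\cot^2(\pi/C)$ times that of a single Gaussian, a factor that grows like $C^2$.

**Example.** The two-mode model of [5, §4.4] has data modes $\mathcal N(\pm\mu,\epsilon\rho^2I)$ and latent modes $\mathcal N(\pm r\mu,\epsilon\rho'^2I)$. For large $H$,

$$\epsilon\,\mathcal S_H\to\frac{\|\mu\|^2}{2\rho^2}\,\Big|1-\frac{r^2\rho^2}{\rho'^2}\Big| .$$

The lower bound is (5). For the upper bound, dilate both mixtures to covariance $\epsilon I$ and slide the means using (15) below. Theorem 2 of [5] assumes $r\le1/2$ and $\rho'>\rho$. In that regime the MoG latent saves less than a quarter of the stiffness of a Gaussian latent. Spreading the means along with the covariances, so that $r=\rho'/\rho$, removes the leading term.

## 4 Conclusion

Matching the modes of the data does not by itself make a simple velocity field possible. The latent must also match the barcode of the log-density. Near generic data, it is necessary and sufficient at leading order to match the critical heights, and (6) gives the price of any mismatch.

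**Limitations and future work.** Our results are asymptotic in fixed dimension and concern exponentially small errors. They describe the best field, which training need not find. Theorem 2 is local and assumes that the two mixtures have the same weights. We do not have an exact formula for all distant pairs. A first open case is whether (5) is an equality for a Gaussian latent and every planar MoG.

## Organization of the Appendix

- §A compares our results with earlier work and credits the tools we use.
- §B constructs the velocity fields and then proves the statements of the main text in order.

## A Review of Prior Art

**Lipschitz bounds for generators.** Salmona et al. [13] show that a map from the standard Gaussian to two equally weighted modes, at distance $\Delta$ and with variance $\sigma^2$, has Lipschitz constant at least $\sigma e^{\Delta^2/8\sigma^2}$. The exponent $\ell_{\rm gap}$ in our lower bounds therefore goes back to them. Related bounds appear in [10,15,17]. Cornish et al. [4] prove that bi-Lipschitz constants diverge when the supports are not homeomorphic. Here all supports equal $\mathbb R^d$, and we obtain rates in every degree together with matching constructions. The work [16] optimizes the schedule of a given transport map, whereas (2) optimizes over all maps.

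**Barcodes.** Classical stability [3] moves both endpoints of a bar by the same amount, under a sup-norm hypothesis on the functions. Le Peutrec, Nier and Viterbo [11] show that bar lengths give the exponents of the small eigenvalues of Witten Laplacians. Together with Dodziuk's comparison of spectra [6], this suggests (5) for exact transports on closed manifolds. Theorem 1 controls the two endpoints separately and tolerates error in total variation. Theorem 2 needs both properties.

**Tools.** Lemma 1 adapts known ideas from the Morse theory of minima of functions [1,9]. The proof of Theorem 1 averages over families of surfaces, as in the theory of moduli [8]. It also uses a version of the Federer–Fleming deformation [7], averaged over grid positions as in [18].

## B Proofs and Auxiliary Results

### B.1 Complementary Results

All our upper bounds rest on Proposition 1 below. It says that a path of mixtures can be followed while paying only for the motion of its critical values.

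Let $\Phi_{c,t}$ be diffeomorphisms of $\mathbb R^d$ that are smooth in $(t,x)$, independent of $\epsilon$, and affine outside a fixed compact set. Put

$$\rho_c=\pi_c(\Phi_{c,t})_\#\mathcal N(0,\epsilon I),\qquad \rho=\sum_c\rho_c,\qquad f_c=\tfrac12|\Phi_{c,t}^{-1}(x)|^2 .$$

Critical points are defined as in §2.2, and they lie in a compact set. The *speed* of a nondegenerate one is $\gamma=\sum_c\alpha_c\dot f_c$, where $\dot f_c=\partial_tf_c$. Along a smooth curve of critical points with a fixed active set, $\gamma$ is the derivative of the critical value.

We repeatedly use the following consequence of the definitions.

**(L)** Suppose energies converge locally in $C^1$ and critical points $x_n$ converge to $x$. Then $x$ is critical, and limits of multipliers for $x_n$ are multipliers for $x$. If $x$ is nondegenerate, its multipliers are unique and positive. Hence $x_n$ is eventually nondegenerate with the same active set.

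The *cost* of a family of fields is $\limsup_{\epsilon\to0}\epsilon\int\operatorname{Lip}(v_t)\,dt$. Costs and errors are subadditive under concatenation.

**Proposition 1.** *Let $H'>H$ and $\Lambda\ge0$. Suppose that for almost every $t$ all critical points are nondegenerate. Suppose also that, at every such time, $|\gamma|\le k\Lambda$ at each critical point of index $k\ge1$ with $f\le H'$. Then for every $\eta>0$ there are fields of cost at most $\Lambda+\eta$ that carry $\rho|_{t=0}$ to $\rho|_{t=1}$ with error $o(e^{-H/\epsilon})$.*

The factor $1/k$ comes from a model of the density near a saddle.

**Lemma 2 (Model Saddle).** *Let $\hat p_c$ be the vertices of a simplex in $\mathbb R^k$ with $0$ in its interior. Put*

$$P(y)=\sum_c|\hat p_c|e^{\langle\hat p_c,y\rangle},\qquad \theta(y)=\int_0^1s^{k-1}\frac{P(sy)}{P(y)}\,ds,\qquad Y(y)=\theta(y)\,y .$$

*There is a smooth compactly supported $\psi_*:\mathbb R^k\to\mathbb R^k$ such that $\det(I+sD\psi_*)\ge1/K$ for $s\in[0,1]$ and*

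$$\big\|D(Y+Y\cdot\nabla\psi_*)\,(I+D\psi_*)^{-1}\big\|\le1/k. \tag{8}$$

*The construction commutes with isometries, and is smooth and uniform over compact families of simplices.*

*Proof.* Write $r=|y|$. The function $\log P$ is convex and Lipschitz, and $\log P\ge\kappa r-K$ for some $\kappa>0$. Hence

$$e^{-K(1-s)r}\le P(sy)/P(y)\le Ke^{-\kappa(1-s)r},$$

and $\theta\asymp1/(1+r)$. Let $\bar p=\nabla\log P=\sum_c\bar w_c\hat p_c$, where $\bar w_c=|\hat p_c|e^{\langle\hat p_c,y\rangle}/P$. The vector

$$D\bar p(y)\,y=\sum_{c<c'}\bar w_c\bar w_{c'}\langle\hat p_c-\hat p_{c'},y\rangle(\hat p_c-\hat p_{c'})$$

is bounded, because $\bar w_c\bar w_{c'}\log(\bar w_c/\bar w_{c'})$ is. Therefore $|s\bar p(sy)-\bar p(y)|\le K(1-s)$. Differentiating $\theta$ under the integral gives $|\nabla\theta|\le K/(1+r)^2$. So $|Y|\le K$ and $\|DY\|\le K/(1+r)$.

Let $m=r(kP\theta)^{1/k}$. Along each ray, $m^k=k\int_0^rs^{k-1}P\,ds$. Thus $\partial_r\log m=1/(kr\theta)$ and $Y\cdot\nabla\log m=1/k$.

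The function $a=\operatorname{arsinh}(m)/r$ is smooth and positive. For $r\ge1$, the estimates above show that $\operatorname{arsinh}m\asymp r$ and that $\nabla\log m$ is bounded. Consequently

$$a\asymp1,\qquad |\nabla a|\le\frac K{1+r},\qquad \partial_r(ra)=\frac{\tanh(ra)}{kr\theta}\asymp1 .$$

Choose $c_0>0$ with $c_0a\le1$, and put $\Theta(y)=c_0a(y)y$. Then

$$Y\cdot\nabla\Theta=F(\Theta),\qquad F(\xi)=\frac{c_0}k\tanh\Big(\frac{|\xi|}{c_0}\Big)\frac\xi{|\xi|},\qquad \|DF(\xi)\|\le\frac1k\min\Big\{1,\frac{c_0}{|\xi|}\Big\}.$$

Take $\psi_*=\chi(r/M)(\Theta-y)$, where $\chi$ is smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 beyond 2. Then $y+s\psi_*=A(y)y$ with $A=1-s\chi(1-c_0a)$. Its Jacobian matrix is bounded uniformly in $M$. Its determinant is $A^{k-1}\partial_r(rA)$, which is bounded below uniformly in $M$ because $\chi'\le0$ and $c_0a\le1$.

For $r\le M$, the matrix in (8) is $DF(\Theta)$, which has norm at most $1/k$. For $r\ge M$,

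$$Y+Y\cdot\nabla\psi_*=(1-\chi)Y+\chi F(\Theta)+(Y\cdot\nabla\chi)(\Theta-y),$$

and each term has derivative $O(1/M)$. Taking $M$ large proves (8). ∎

*Proof of Proposition 1.* We write down an exact solution of the continuity equation and then conjugate it by a map that moves points by $O(\epsilon)$.

**Step 1: Calculus modulo $\epsilon$.** Call a smooth function of $(t,x)$ *slow* if it does not depend on $\epsilon$. Let $\mathcal B$ consist of the families whose derivatives of order $n\ge0$ in $(t,x)$ are $O(\epsilon^{-n})$ locally uniformly. Write $F\equiv F'$ if $F-F'\in\epsilon\mathcal B$.

Products and the operators $\epsilon\partial$ preserve $\mathcal B$ and respect $\equiv$. Slow factors commute with $\epsilon\partial$ up to $\equiv$. In particular, local formulas that agree up to $\equiv$ can be patched with a slow partition of unity.

Let $b_c=(\partial_t\Phi_{c,t})\circ\Phi_{c,t}^{-1}$, $p_c=-\nabla f_c$, $g_c=\log\rho_c$ and $w_c=\rho_c/\rho$. Then

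$$\partial_t\rho_c+\operatorname{div}(\rho_cb_c)=0,\qquad \langle p_c,b_c\rangle=\dot f_c,\qquad \epsilon\nabla g_c\equiv p_c,\qquad \epsilon\partial_tg_c\equiv-\dot f_c .$$

Near a point where $c$ is inactive, $w_c\equiv0$. Suppose a function $F(t,x,g)$ and all its derivatives are bounded uniformly in $g$. Then it defines an element of $\mathcal B$, and

$$\epsilon\partial F\equiv\sum_c\partial_{g_c}F\;\epsilon\partial g_c. \tag{9}$$

Call a field $V$ *admissible* if locally

$$V\equiv\sum_cw_cb_c+\epsilon\rho^{-1}\operatorname{div}(\rho\,\omega) \tag{10}$$

for some skew-symmetric matrix $\omega\in\mathcal B$, with the divergence taken along rows. Slow convex combinations of admissible fields are admissible. We also have the following rule.

**(R)** Let $A$ contain the active set at a point. Suppose that near this point, for each $c\in A$, we have $p_c\ne0$ and a slow field $u_c$ with $\langle p_c,u_c\rangle=\dot f_c$. Then $\sum_{c\in A}w_cu_c$ is admissible there.

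To see this, take $\omega=\sum_{c\in A}w_c\omega_c$ with $\omega_c=\big((u_c-b_c)p_c^\top-p_c(u_c-b_c)^\top\big)/|p_c|^2$. The last term of (10) is then $\equiv\sum_{c\in A}w_c\omega_cp_c$, and $\omega_cp_c=u_c-b_c$.

**Step 2: Conjugation.** Work on a compact time interval, and let $Q=\{(t,x):f\le H'\}$. Let $V$ be admissible. Let $\psi\in\mathcal B$ satisfy $\det(I+s\epsilon D\psi)\ge1/K$ on $Q$ for $s\in[0,1]$. Define

$$W=V+\epsilon(\partial_t+V\cdot\nabla)\psi,\qquad \operatorname{price}(V,\psi)=\big\|\epsilon DW\,(I+\epsilon D\psi)^{-1}\big\| .$$

We claim that the interval can be crossed with error $o(e^{-H/\epsilon})$, at a cost per unit time of at most $\limsup_\epsilon\sup_Q\operatorname{price}$.

Patch the matrices $\omega$, and let $v$ be the right side of (10). Since $\omega$ is skew, $v$ solves the continuity equation for $\rho$ exactly. Write $\chi\prec\chi'$ if $\chi'=1$ near the support of $\chi$. Choose slow cutoffs $\chi_1\prec\chi_2\prec\chi_3$ supported in $\{f<H'\}$, with $\chi_1=1$ near $\{f\le H\}$.

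For small $\epsilon$, the maps $\mathrm{id}+s\epsilon\chi_3\psi$ are proper local diffeomorphisms of $\mathbb R^d$, hence diffeomorphisms. For fixed $t$, they form an isotopy in $s$ from the identity to $\Psi_t=\mathrm{id}+\epsilon\chi_3\psi$. Its velocity has Lipschitz constant $O(1)$, so it has cost zero.

The density $\tilde\rho=\Psi_\#\rho$ is carried by $\tilde v=(\partial_t\Psi+D\Psi\,v)\circ\Psi^{-1}$. Near the support of $\chi_2$ we have $\tilde v\circ\Psi\equiv W$. So $\epsilon\operatorname{Lip}(\chi_2\tilde v)\le\sup_Q\operatorname{price}+O(\epsilon)$.

Run the initial isotopy, then the field $\chi_2\tilde v$, and then the final isotopy backward. The function $\chi_1\tilde\rho$ solves the continuity equation for $\chi_2\tilde v$ with source $\tilde\rho\,(\partial_t+\tilde v\cdot\nabla)\chi_1$. Both this source and $(1-\chi_1)\tilde\rho$ have $L^1$ norm $o(e^{-H/\epsilon})$. Flows preserve the $L^1$ norm of densities, so the claim follows.

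The choice $V=\sum_cw_cb_c$, $\psi=0$ has bounded price at all times. By (L), the degenerate times form a closed null set. Cover them by finitely many intervals of small total length, and use this choice there. It remains to treat a compact interval of nondegenerate times. Let $Z$ be the set of critical points $(t,x)$ over this interval.

**Step 3: Away from $Z$.** By separation and a partition of unity, there is a slow field $X$ off $Z$ with $s_c:=\langle p_c,X\rangle>0$ for all active $c$. Near a given point, let sums run over its active set. Put

$$V^{\rm reg}=\nu X,\qquad \nu=\sum_cw_c\dot f_c/s_c .$$

This is admissible by (R). For an integer $N\ge1$, put $\psi^{\rm reg}=\phi X$, where $\phi$ is the unique solution of

$$N\log\sum_ce^{(g_c+s_c\phi)/N}=\log\sum_ce^{g_c}/s_c. \tag{11}$$

With $\xi=\operatorname{softmax}(g/N)$, this reads $(\sum_c\xi_ce^{s_c\phi/N})^N=\sum_c\xi_c^N/s_c$. So $\phi$ is a smooth function of $(t,x)$ and of $\xi$ in the closed simplex. Hence $\phi\in\mathcal B$, and deleting an inactive mode changes it only up to $\equiv$. The local formulas therefore patch.

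Let $\tilde w_c\propto e^{(g_c+s_c\phi)/N}$ and $\hat w_c\propto e^{g_c}/s_c$ be probability vectors, and let $\tilde s=\sum_c\tilde w_cs_c$. Differentiating (11) gives

$$\sum_c\tilde w_c\,\epsilon\partial g_c+\tilde s\,\epsilon\partial\phi\equiv\sum_c\hat w_c\,\epsilon\partial g_c. \tag{12}$$

Fix a compact set off $Z$, and let $K$ be independent of $N$. For small $\epsilon$, (12) gives $|\epsilon\nabla\phi|\le K$ and therefore $|\epsilon\nabla\tilde w_c|\le K/N$. It also gives

$$1+\epsilon X\cdot\nabla\phi\equiv\sum_c\hat w_cs_c/\tilde s\ \ge\ 1/K .$$

Since $\epsilon D\psi^{\rm reg}\equiv X(\epsilon\nabla\phi)^\top$, the determinant condition holds.

Along $\partial_t+\nu X\cdot\nabla$ we have $\epsilon\partial g_c\equiv s_c\nu-\dot f_c$. The right side of (12) is then $\equiv0$ by the definition of $\nu$. Thus

$$W^{\rm reg}\equiv X\sum_c\tilde w_c\dot f_c/\tilde s ,$$

and the price is at most $K/N+o(1)$.

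**Step 4: Near $Z$.** By (L), $Z$ is a disjoint union of compact sets $Z_S$ indexed by the active set. Choose small disjoint neighborhoods $\mathcal U_S$ in which only modes of $S$ are active. If $S=\{c\}$, take $V^{\rm cr}=b_c$ and $\psi^{\rm cr}=0$. The price is $O(\epsilon)$.

Now let $|S|=k+1\ge2$. Let $E$ be the span of the differences of the $p_c$, $c\in S$. Let $\Pi$ be the orthogonal projection onto $E$, and put $\hat p_c=\Pi p_c$. On $\mathcal U_S$, these vectors form a simplex in $E$ with $0$ in its interior.

There are unique slow $U\in E$ and $\gamma\in\mathbb R$ with $\dot f_c=\langle\hat p_c,U\rangle+\gamma$ for $c\in S$. On $Z_S$, this $\gamma$ is the speed. Shrinking $\mathcal U_S$, we may assume $|\gamma|/k\le\Lambda+\eta/2$ on $\mathcal U_S\cap Q$.

Apply Lemma 2 in $E$. Define $y=y(t,x,g)\in E$ by requiring $\bar w(y)=\operatorname{softmax}(g_c)_{c\in S}$. It is affine in $g$ with slow coefficients. Put

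$$V^{\rm cr}=U+\gamma Y(y),\qquad \psi^{\rm cr}=\psi_*(y).$$

To check admissibility, let $J(y)=\sum_ce^{\langle\hat p_c,y\rangle}\hat p_c/|\hat p_c|$, so that $\operatorname{div}J=P$. Rule (R) with $u_c=U+\gamma\hat p_c/|\hat p_c|^2$ shows that $U+\gamma J/P$ is admissible. If $k=1$, then $J(0)=0$, so $PY=J$, and we set $\Omega=0$. If $k\ge2$, put

$$\bar J(y)=\int_0^1s^{k-2}J(sy)\,ds,\qquad \Omega=y\bar J^\top-\bar Jy^\top .$$

The identities $\operatorname{div}\bar J=P\theta$ and $y\cdot\nabla\bar J+(k-1)\bar J=J$ give $\operatorname{div}\Omega=PY-J$.

We verify that (9) applies to $Y$ and $\Omega/P$. Their entries are slow combinations of the functions

$$y_i\int_0^1s^n\exp\Big(s\log\frac{\bar w_c}{|\hat p_c|}-(1-s)\log P\Big)ds,\qquad n\ge0 .$$

In the variables $(t,x,g)$, the first logarithm is bounded above and has bounded derivatives. If $\alpha$ denotes the barycentric coordinates of $0$ in the simplex, then $\log P=\sum_c\alpha_c\log(|\hat p_c|/\bar w_c)$. So all derivatives of $\log P$, like those of $y$, are $O(1+|y|)$. Each derivative of the integrand is therefore bounded by a polynomial in $(1-s)|y|$ times $e^{-\kappa(1-s)|y|}$. Its integral is $O(1/(1+|y|))$, as required.

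For these functions, and for the compactly supported $\psi_*$, (9) says that $\epsilon D_x$ acts as $D_y(\cdot)\,\Pi$. Adding $\gamma\Omega/P$ to $\omega$ therefore adds $\gamma(Y-J/P)$ to (10). This proves that $V^{\rm cr}$ is admissible.

Finally, $\epsilon(\partial_t+V^{\rm cr}\cdot\nabla)g_c\equiv\gamma\langle\hat p_c,Y\rangle-\gamma$. By (9),

$$W^{\rm cr}\equiv U+\gamma\,(Y+Y\cdot\nabla\psi_*)(y).$$

Lemma 2 gives the determinant condition and a price of at most $|\gamma|/k+O(\epsilon)$.

**Step 5: Gluing.** At a point of $\mathcal U_S\setminus Z$, the active $p_c$ are linearly independent. Indeed, any relation among them projects to a relation among the $\hat p_c$. It is then a multiple of $\alpha$, which would make the point critical.

A partition of unity now gives a slow field $u$ on $\bigcup_S\mathcal U_S\setminus Z$ with the following property. Near each point, $\langle p_c,u\rangle=\dot f_c$ for all $c$ active at that point. For these $c$ we have $\epsilon(\partial_t+u\cdot\nabla)g_c\equiv0$. Hence

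$$\epsilon(\partial_t+u\cdot\nabla)\psi^{\rm reg}\equiv0,\qquad \epsilon(\partial_t+u\cdot\nabla)\psi^{\rm cr}\equiv0 .$$

For the second identity, note that near a point where some mode of $S$ is inactive, $|y|\to\infty$ and so $\psi^{\rm cr}=0$.

Choose slow cutoffs $\zeta_1\prec\zeta_2\prec\zeta_3\prec\zeta_4$ supported in $\bigcup_S\mathcal U_S$, with $\zeta_1=1$ near $Z$. Put

$$V=\zeta_1V^{\rm cr}+(\zeta_4-\zeta_1)u+(1-\zeta_4)V^{\rm reg},\qquad \psi=\zeta_2\psi^{\rm cr}+(1-\zeta_3)\psi^{\rm reg}.$$

The field $u$ is admissible by (R), so $V$ is admissible. The two terms of $\psi$ have disjoint supports, so the determinant condition holds. Since $W$ is affine in $V$,

$$W\equiv\zeta_1W^{\rm cr}+(\zeta_4-\zeta_1)u+(1-\zeta_4)W^{\rm reg}.$$

The middle term is slow, and the other two have disjoint supports. So the price on $Q$ is at most $\max\{\Lambda+\eta/2,\,K/N\}+o(1)$. Take $N$ large and apply Step 2. ∎

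### B.2 Proof of Lemma 1

(a) At a degenerate critical point $x$, Carathéodory's theorem gives multipliers supported on a proper subset $S$ of the active set. Then $x=x_S$, and $f_c(x_S)=h_S$ for some $c\notin S$. With the other means fixed, this confines $\mu^c$ to a null set.

(b) Consider the system $\sum_{c\in S}\alpha_c\nabla f_c(x)=0$, $f_c(x)=h$ for $c\in S$, and $\sum_c\alpha_c=1$, in the unknowns $(x,\alpha,h)$. Let $(\dot x,\dot\alpha,\dot h)$ lie in the kernel of its linearization. Pairing the first equation with $\dot x$ gives $\dot x^\top\sum_c\alpha_c(\Sigma^c)^{-1}\dot x=0$. So $\dot x=0$ and $\dot h=0$, and then $\dot\alpha=0$ by affine independence. By the implicit function theorem, each critical point persists smoothly. By (L), no other critical set appears.

(c) The set $\{f\le a\}$ is the union of the compact convex sets $\{f_c\le a\}$. By the nerve theorem for such covers [2], it has the homology of $\mathcal N_a=\{S:h_S\le a\}$, compatibly with inclusions.

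Group the simplices with $h_S=a$ according to the point $x_S$. A face with the same value has the same minimizer, so the chain complex of $(\mathcal N_a,\mathcal N_{<a})$ splits over the groups. The group of $x$ consists of the sets $S$ such that $f_c(x)\le a$ on $S$ and

$$0\in\operatorname{conv}\{\nabla f_c(x):c\in S,\ f_c(x)=a\}.$$

If $f_c(x)<a$ for some $c$, then adding or deleting $c$ preserves the group, so the group is acyclic. Otherwise $x$ is critical, and by nondegeneracy the group consists of its active set alone.

So $\dim H_k(\mathcal N_a,\mathcal N_{<a})$ counts the critical sets of index $k$ and value $a$. By the long exact sequence of the pair, it also counts the degree-$k$ births and degree-$(k-1)$ deaths at $a$. ∎

### B.3 Proof of Theorem 1

Put $L=e^{\lambda/\epsilon}$. Write $\lesssim$ for inequality up to a constant times a power of $1/\epsilon$, and $\mathcal H^m$ for Hausdorff measure. Note that $q_i(f^i>s)\lesssim e^{-s/\epsilon}$. Fix $\delta>0$ with

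$$a+j\lambda+3\delta<a',\qquad b'+(j+1)\lambda+3\delta<b .$$

**Random cycles.** Let $n=\beta^0_j(a,b)$. Choose polyhedral reduced $j$-cycles $A_1,\dots,A_n$ in $\{f^0<a+\delta\}$ that are independent in $\tilde H_j(\{f^0\le b\})$. By Alexander duality, there are polyhedral reduced $(d-j-1)$-cycles $B_1,\dots,B_n$ in $\{f^0>b\}$ whose matrix of linking numbers with the $A_i$ is the identity. Let $A$ and $B$ be the unions of the supports.

Fix $r>0$, independent of $\epsilon$, with the following properties.

- $A+[0,r]^d\subset\{f^0<a+\delta\}$ and $B+[0,r]^d\subset\{f^0>b\}$.
- The function $f^1$ changes by at most $\delta$ within distance $\sqrt d\,r$ of any point where $f^1\le H$.

Let $z,z',u$ be independent and uniform on $[0,r]^d$. Put

$$A'=T(A+z),\qquad B'=T(B+z'),\qquad D=T(\{f^0>b\}).$$

Let $\mathcal K^m$ be the $m$-skeleton of the cubical grid with vertices $u+r\mathbb Z^d$. The *dual* of an $m$-cell is the orthogonal $(d-m)$-cube with the same center and side length.

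**Basic estimates.** For $x\in A$ and a Borel set $F$, comparing the density of $x+z$ with $q_0$ gives

$$\mathbb P\big(T(x+z)\in F\big)\lesssim e^{(a+\delta)/\epsilon}\big(q_1(F)+e^{-H/\epsilon}\big). \tag{13}$$

Also $q_1(D)\lesssim e^{-b/\epsilon}$. Comparing densities on $\{f^1\le H\}$, and bounding the rest by its mass, gives $q_1(D-h)\lesssim e^{(\delta-b)/\epsilon}$ uniformly over $|h|\le\sqrt d\,r$.

Next, for a compact set $F$ that does not depend on $z'$,

$$\mathbb P_{z'}(F\cap B'\ne\emptyset)\le K\mathcal H^{j+1}\big(T^{-1}(F\cap D)\big)\le KL^{j+1}\mathcal H^{j+1}(F\cap D). \tag{14}$$

To see the first inequality, project along each simplex of $B$. The projection of $z'$ has bounded density, and projections do not increase $\mathcal H^{j+1}$. In the same way, a set $F$ independent of $u$ meets the duals of the $m$-cells with probability at most $K\mathcal H^m(F)$.

We show that three events hold with probability tending to one.

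**Event 1: Every $j$-cell whose dual meets $A'$ lies in $\{f^1\le a'\}$.** By (13),

$$\mathbb E\,\mathcal H^j\big(A'\cap\{f^1>a'-\delta\}\big)\lesssim L^je^{(a+2\delta-a')/\epsilon},$$

which is exponentially small. So this part of $A'$ misses all duals of $j$-cells with probability tending to one.

**Event 2: $B'$ misses $\mathcal K^j$ and $\mathcal K^{j+1}\cap\{f^1\le b'+\delta\}$.** The first statement holds almost surely by (14). For the second, averaging (14) over $u$ bounds the failure probability by

$$KL^{j+1}\operatorname{vol}\big(D\cap\{f^1\le b'+\delta\}\big)\lesssim L^{j+1}e^{(b'+\delta-b)/\epsilon},$$

which is exponentially small.

**Event 3: $A'$ can be pushed into $\mathcal K^j$ without meeting $B'$.** For small $w>0$, take a smooth nondecreasing $\varphi$ such that $\varphi(s+r)=\varphi(s)+r$, $\varphi=0$ on $[-r/2+w,r/2-w]$, and $\varphi^{-1}(r/2)=\{r/2\}$. Put $\varphi_s=(1-s)\,\mathrm{id}+s\varphi$ and $\Xi_s(y)=u+\varphi_s(y-u)$, acting coordinatewise.

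Almost surely, the compact set $A'$ misses the duals of the $(j+1)$-cells. Then, for all small $w$, each point of $A'$ has at most $j$ coordinates outside the flat parts of $\varphi$. So we can choose $w=w(\epsilon)$ such that $\Xi_1(A')\subset\mathcal K^j$ with probability at least $1-\epsilon$.

Let $F=\bigcup_{s\in[0,1]}\Xi_s(A')$. With $y=T(x+z)$, the area formula gives

$$\mathcal H^{j+1}(F\cap D)\le KL^j\sum_{|I|=j}\int_0^1\!\!\int_A\mathbf 1_D(\Xi_s(y))\prod_{i\in I}\varphi_s'(y_i-u_i)\,d\mathcal H^j(x)\,ds ,$$

where $I$ runs over sets of coordinates. For fixed $x$, the vector $\xi=y-u$ modulo $r$ is uniform and independent of $z$. The product depends only on $\xi$ and has mean one. Moreover $\Xi_s(y)=y+h_s(\xi)$ with $|h_s|\le\sqrt d\,r$.

Condition on $\xi$, and apply (13) to $D-h_s(\xi)$. Together with (14), this gives

$$\mathbb P(F\cap B'\ne\emptyset)\lesssim L^{2j+1}e^{(a+2\delta-b)/\epsilon}$$

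uniformly in $w$. This is again exponentially small.

**Conclusion.** Fix an outcome in which all three events hold. Applying $T^{-1}$ and taking linking numbers with the $B_l+z'$ defines a homomorphism

$$\operatorname{lk}:\tilde H_j(\mathbb R^d\setminus B')\to(\mathbb Z/2)^n .$$

It sends the cycles $T(A_i+z)$ to the standard basis. By Event 3, the same holds for their images under $\Xi_1$.

Within $\mathcal K^j$, which misses $B'$, each of these images is homologous to a cellular cycle $c_i$. A cell can occur in $c_i$ only if $\Xi_1(A')$ contains its center, and then its dual meets $A'$. By Event 1, every $c_i$ lies in $\{f^1\le a'\}$.

Suppose a nontrivial combination of the $c_i$ bounds in $\{f^1\le b'\}$. Then it bounds a cellular chain in the union of the closed cubes meeting that set. This chain lies in $\mathcal K^{j+1}\cap\{f^1\le b'+\delta\}$, so it misses $B'$ by Event 2. Hence $\operatorname{lk}$ vanishes on the combination, a contradiction.

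Therefore $\beta^1_j(a',b')\ge n$. The symmetric statement follows by using $T^{-1}$. ∎

### B.4 Proof of Theorem 2

Let $\Lambda$ be the right side of (6).

**Upper bound.** Interpolate the means and covariances linearly. Denote the resulting energies by $\bar f_c$ and the critical values by $\bar h_S(t)$. For the critical sets with $|S|\ge2$, fix bump functions $\chi_S$ equal to one near $x_S^1$, with disjoint supports that avoid the data means. Put

$$f_c=\bar f_c+\sum_S\big[(1-t)h_S^0+th_S^1-\bar h_S(t)\big]\chi_S,\qquad \Phi_{c,t}^{-1}(x)=\sqrt{f_c/\bar f_c}\;(\Sigma_t^c)^{-1/2}(x-\mu_t^c).$$

The correction vanishes at $t=0$ and $t=1$. If the latent is close to the data, $\Phi_{c,t}^{-1}$ is a compactly supported, $C^1$-small perturbation of an affine map. Hence it is a diffeomorphism.

By (L), all critical points lie where the correction is locally constant in $x$. So they are exactly those of the energies $\bar f_c$, and they are nondegenerate by Lemma 1. The critical value of $S$ is $(1-t)h_S^0+th_S^1$, so its speed is $h_S^1-h_S^0$. In a small enough neighborhood, the critical values with $h_S^1>H$ stay above some $H'>H$. Proposition 1 gives $\limsup\epsilon\,\mathcal S_H\le\Lambda$.

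**Lower bound.** Let $\Gamma$ be the smallest gap between distinct numbers among $H$ and all the $h_S^1$, critical or not. Shrink the neighborhood so that $|h_S^0-h_S^1|\le\Gamma/(8d)$ for all $S$.

The two nerves coincide at every level farther than $\Gamma/(8d)$ from all the $h^1_S$. So the ranks $\beta^0_j$ and $\beta^1_j$ coincide at such levels. We can therefore assign to the data bars distinct latent *partners* of the same degree, with endpoints moved by at most $\Gamma/(8d)$. By Lemma 1, the two barcodes have equally many bars, so this assignment is a bijection.

Suppose that $\liminf\epsilon\,\mathcal S_H<\lambda<\Lambda$. Then $d\lambda<\Gamma/8$. Let $S$ attain the maximum in (6), let $k$ be its index, and put $h=h_S^1$. We have $\Gamma\le h\le H-\Gamma$. Let $h_-<h_+$ be the numbers $h^0_S,h^1_S$ in increasing order, so that $h_+-h_->k\lambda$.

By Lemma 1, $h_S^0$ is an endpoint of a latent bar. The corresponding endpoint of its partner is $h$. There are two cases.

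- They are left endpoints, in degree $j=k$. Take $a=h_-$, $a'\in(h_-+k\lambda,h_+)$, $b'=h+\Gamma/4$ and $b=h+\Gamma/2$. Let $q_i$ be the mixture with $h^i_S=h_-$.
- They are right endpoints, in degree $j=k-1$. Take $a=h-\Gamma/2$, $a'=h-\Gamma/4$, $b'=h_-$ and $b\in(h_-+k\lambda,h_+)$. Let $q_i$ be the mixture with $h^i_S=h_+$.

Every endpoint of a data bar either equals $h$ or is at distance at least $\Gamma$ from it. So in both cases, each bar of $q_{1-i}$ containing $[a',b']$ has a partner containing $[a,b]$. In addition, the chosen bar of $q_i$ contains $[a,b]$, while its partner does not contain $[a',b']$. Thus $\beta_j^i(a,b)>\beta_j^{1-i}(a',b')$, contradicting Theorem 1. ∎

### B.5 Proof of Theorem 3

**Lower bounds.** The Gaussian has no bars. The critical points of the chain are its means and the midpoints of neighboring means. They are nondegenerate, so by Lemma 1 its only bars are $C-1$ copies of $[0,\ell_{\rm gap})$ in degree 0.

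The ring has the same degree-0 bars. Its radius $R$ satisfies $R^2/2=\ell_{\rm gap}+\ell_{\rm hole}$. At levels in $[\ell_{\rm gap},R^2/2)$, the sublevel set contains the polygon and misses the codimension-two axis through its center. So a degree-1 bar contains this interval. Theorem 1 gives the three lower bounds.

**Sliding.** Suppose modes of covariance $\epsilon I$ have moving means $m^c(t)$. They are carried exactly by $v=\sum_cw_c\dot m^c$, and

$$\epsilon Dv=\operatorname{Cov}_{c\sim w}(\dot m^c,m^c). \tag{15}$$

So moving bounded means by a distance $s$ costs $O(s)$. A fixed dilation has cost zero.

Fix a small $\eta>0$. Any mixture with bounded means and covariances $\epsilon I/\eta$ can be joined to SG at cost $O(\eta)$: dilate by $\sqrt\eta$, and then slide the means to the origin.

Let $\bar f_c$ be the energies of the chain. The path $f_c=(1-t+t\eta)\bar f_c$ ends at such a mixture, and its speeds are at most $\ell_{\rm gap}$ in absolute value. Proposition 1 proves the first limit in (7).

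**Unrolling the ring.** Let $m^1(\vartheta),\dots,m^C(\vartheta)$ form a planar polygonal line with edges $\Delta$ and constant turning angle $\vartheta$. This is the chain at $\vartheta=0$ and the ring at $\vartheta=2\pi/C$.

For $\vartheta>0$, the means lie on a circle of radius $R(\vartheta)\ge R>\Delta/2$. A critical point lies in the convex hull of its nearest means. So it is a mean, the center, or the midpoint of two cyclically consecutive means. The positive critical values are therefore among

$$\ell_{\rm gap},\qquad |m^C-m^1|^2/8,\qquad R(\vartheta)^2/2 .$$

For $\vartheta<2\pi/C$ we have $|m^C-m^1|=\Delta\sin\frac{(C-1)\vartheta}2/\sin\frac\vartheta2>\Delta$.

Fix $\vartheta_0$ slightly below $2\pi/C$, so that no two means are antipodal. For $\vartheta\le\vartheta_0$, the last two values exceed $\ell_{\rm gap}+3\kappa$ for some $\kappa\in(0,\eta)$.

Add to each mean a small vector independent of $\vartheta$. By Lemma 1(a) and Fubini's theorem, we can make the mixture nondegenerate at $\vartheta=0$, at $\vartheta_0$, and at almost every $\vartheta$. Take $\vartheta_0$ close enough to $2\pi/C$, and then the perturbation small enough. By (L), each critical point of positive index for $\vartheta\le\vartheta_0$ is then of one of two kinds.

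- *Low:* its active set is $\{c,c+1\}$, its value is within $\kappa$ of $\ell_{\rm gap}$, and its speed in $\vartheta$ is $O(\eta)$.
- *High:* its value lies in $[\ell_{\rm gap}+2\kappa,(C\Delta)^2]$. Its speed $\sum_c\alpha_c\langle m^c-x,\partial_\vartheta m^c\rangle$ is $O(1)$.

At $\vartheta=0$ there are no high points. At $\vartheta_0$, a high point has value $\ell_{\rm gap}+O(\eta)$ or $\ell_{\rm gap}+\ell_{\rm hole}+O(\eta)$. In the second case it lies near the center. Its index is then at least 2, because the center is the midpoint of no pair.

Let $\sigma=1$ if the target is the chain, and $\sigma=\eta$ if it is SG. Choose a smooth $G$ on $[0,\infty)$ with $G'>0$ and the following properties.

- $G(s)=\sigma s$ for $s\le\ell_{\rm gap}+\kappa$ and for large $s$.
- On the range of high values, $G'\le\eta$ and $|G-\ell_{\rm gap}-\ell_{\rm hole}/3|\le\eta$.

Let $\bar f_c$ now denote the energies of the perturbed polygonal line. Applying one increasing function of this kind to all of them preserves the critical points and their nondegeneracy. The new energies come from diffeomorphisms $\Phi_c$ that are radial about the means, so Proposition 1 applies.

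Slide the ring to the perturbed configuration at $\vartheta_0$, at cost $O(\eta)$. Then follow three paths.

1. At $\vartheta_0$, interpolate linearly from $\bar f_c$ to $G(\bar f_c)$. A critical value $h$ has speed $G(h)-h$. Up to $O(\eta)$, its absolute value is $(1-\sigma)\ell_{\rm gap}$ for low points, and $\ell_{\rm hole}/3$ or $2\ell_{\rm hole}/3$ for high points. In the last case the index is at least 2. The cost is at most $\max\{(1-\sigma)\ell_{\rm gap},\ell_{\rm hole}/3\}+O(\eta)$.
2. With energies $G(\bar f_c)$, decrease $\vartheta$ to 0. Speeds are multiplied by $G'$, so the cost is $O(\eta)$.
3. At $\vartheta=0$, interpolate from $G(\bar f_c)$ to $\sigma\bar f_c$. No critical value moves, so the cost is at most $\eta$.

We arrive at the perturbed chain with covariances $\epsilon I/\sigma$. From there, the sliding argument reaches the target at cost $O(\eta)$. Since $\eta$ is arbitrary and $\mathcal S_H$ is symmetric, the last two limits in (7) follow. ∎
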